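# BEYOND DRIFT RECURSIONS: A SHORT CONVERGENCE PROOF FOR ANCHORED ASYNCHRONOUS FEDERATED LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An asynchronous federated server applies multi-step client updates to a model that has moved since those updates began. The HERA method of Anonymous (2026) also preconditions each update and adds an anchored Anderson correction. Its main nonconvex convergence theorem was proved through six lemmas and a proposition. We prove it with one short pathwise lemma and one application of the smoothness inequality. The lemma compares the committed step with a step that keeps the realized noise but freezes the client gradient at the starting point. A single path length then controls both client drift and the Anderson correction. The proof recovers the original explicit constants on the entire original stepsize range, needs no step cap, and bounds current and stale gradients together. It also removes the delay from the leading $K^{-1/2}$ term, extends to nonuniform arrivals, and reduces the error from a fixed anchor $\Gamma$ from order $\Gamma$ to order $\Gamma^2$.

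## 1 INTRODUCTION

The convergence proof for nonconvex stochastic gradient descent is short: apply smoothness, take expectations, and telescope (Ghadimi & Lan, 2013). Asynchronous federated learning disturbs this argument in two ways. A client starts from an old server model, and its later gradients are evaluated at points that depend on its own identity and noise. The returned update is therefore both *stale* and *biased*.

History-Enhanced Residual Acceleration (HERA), introduced by Anonymous (2026) and cited below as [H], adds a preconditioner and a correction fitted to past updates. Its main result, [H, Theorem 4.1], shows that the $O(K^{-1/2})$ stationarity rate survives these additions. The proof estimates a mean and a second moment at four successive levels: a fixed client, a random client, the preconditioned residual, and the corrected step. A further argument passes from stale to current iterates. This suggests a question:

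*Can the committed step be compared directly with an unbiased one, before any expectation is taken?*

We show that it can. Keep the noise that the client actually observed, but move every true gradient back to the client's starting point. The resulting *frozen gradients* are unbiased for the stale gradient, and the triangle inequality bounds the cost of the substitution on every sample path. What remains is an analysis of delayed SGD.

**Related work.** The only earlier proof of the theorem known to us is that of [H]. The closest result for other methods is the analysis of FedBuff (Nguyen et al., 2022) without bounded gradients by Toghani & Uribe (2022). It has neither a preconditioner nor a history correction, and it controls client drift by a second-moment recursion. Such recursions are standard (Karimireddy et al., 2020; Reddi et al., 2021; Morishita, 2026). Bounded second moments make displacement estimates immediate, as in the delay analysis of Zheng et al. (2026), but that assumption is unavailable here.

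Our ingredients have classical sources. Bertsekas & Tsitsiklis (2000) treat a pass of incremental steps as one gradient step with a stepsize-proportional error. Our path-length estimate is a short-time Grönwall argument in that spirit. Auxiliary sequences that reuse an algorithm's noise appear in perturbed-iterate analysis (Mania et al., 2017; Stich & Karimireddy, 2019). We follow Lian et al. (2015) in polarizing the product of current and delayed gradients, and Ajalloeian & Stich (2020) in paying for a bias through its square. The count of delay windows and the bound on selection bias are the same as in [H], and both are proved below. Our contribution is the frozen comparison for the whole committed step and the shorter proof it permits.

**Contributions.**

- We prove [H, Theorem 4.1], including its explicit constants, without any moment estimate for the local iterates.
- The same inequality covers current iterates, so [H, Corollary 4.1] follows by substitution. Delay and anchoring enter that bound only at order $K^{-1}$.
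- Changing one conditional mean gives the nonuniform-arrival result [H, Theorem 4.2], with quadratic dependence on the anchor.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm on $\mathbb R^d$ and $\|v\|_A^2=\langle v,Av\rangle$. For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semidefinite. Unmarked sums run over server updates $0\le k<K$, local steps $0\le t<T_k$, or clients $1\le i\le N$.

## 2 FROM LOCAL TRAJECTORIES TO FROZEN GRADIENTS

### 2.1 THE ANCHORED ASYNCHRONOUS UPDATE

The objective is $f=N^{-1}\sum_i f_i$, and the initial point $x_0$ is fixed. At update $k$, client $i_k$ reports the outcome of local SGD started from an earlier model $x_{s_k}$:

$$z_{k,0}=x_{s_k},\qquad z_{k,t+1}=z_{k,t}-\gamma_{k,t}g_{k,t},\qquad \eta_k=\sum_t\gamma_{k,t}.$$

The server sets $x_{k+1}=x_k+u_k$, where

$$u_k=r_k+e_k,\qquad r_k=-A_k\sum_t\gamma_{k,t}g_{k,t},\qquad \mu I\preceq A_k\preceq WI,\qquad \|e_k\|\le\Gamma_k\|r_k\|. \tag{1}$$

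Here $0<\mu\le W$, and the schedules $T_k$, $\gamma_{k,t}\ge0$, and $\Gamma_k\ge0$ are deterministic. The correction $e_k$ may depend arbitrarily on the history and on the current update.

### 2.2 HERA AS AN INSTANCE

In [H, Algorithm 1] with local-SGD residuals, $A_k=w(k-s_k)\,\mathrm{Diag}(q_k)^{-1}$. The staleness weight lies in $[w_{\min},w_{\max}]$. The vector $q_k$ is computed from earlier updates and clipped to $[q_{\min},q_{\max}]$. Thus $A_k$ is determined by the pre-update variables, and we may take

$$\mu=w_{\min}/q_{\max},\qquad W=w_{\max}/q_{\min}.$$

HERA's correction is either zero or $(1-\rho_k)(d_k-r_k)$, where $d_k\ne r_k$ is the proposed Anderson displacement. Its mixing rule enforces $0\le1-\rho_k\le\Gamma_k\|r_k\|/\|d_k-r_k\|$. Hence (1) holds. We use nothing else about the method. In particular, its direction test and its step cap $\Gamma_{\rm step}$ are not needed.

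### 2.3 THE FROZEN STEP

For the analysis, define

$$h_{k,t}=\nabla f_{i_k}(x_{s_k})+\underbrace{g_{k,t}-\nabla f_{i_k}(z_{k,t})}_{\text{realized noise}},\qquad \widehat u_k=-A_k\sum_t\gamma_{k,t}h_{k,t},\qquad m_k=\sum_t\gamma_{k,t}\|h_{k,t}\|. \tag{2}$$

No mini-batch is re-evaluated at the snapshot. The noise cancels exactly in $g_{k,t}-h_{k,t}$, so the comparison requires no regularity of individual sample losses. We will see that the relative error of the frozen step is governed by

$$\epsilon_k=L\eta_k+\Gamma_k,$$

where $L$ is the smoothness constant. The first term accounts for client drift and the second for the correction.

## 3 CONVERGENCE ANALYSIS

### 3.1 GLOBAL CONVERGENCE

The hypotheses are those of [H, Assumptions 4.1–4.4].

**Assumption 3.1.** *Every $\nabla f_i$ is $L$-Lipschitz, with $L>0$, and $f\ge f_*>-\infty$.*

**Assumption 3.2.** *The variables $x_k,x_{s_k},A_k$ are measurable for a pre-update $\sigma$-field $\mathcal I_k$, and $i_k$ is uniform given $\mathcal I_k$. There are $\sigma$-fields $\mathcal F_{k,t}\supseteq\mathcal I_k$, for which $i_k$ and $z_{k,t}$ are measurable, such that*

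$$\mathbb E[g_{k,t}\mid\mathcal F_{k,t}]=\nabla f_{i_k}(z_{k,t}),\qquad \mathbb E\big[\|g_{k,t}-\nabla f_{i_k}(z_{k,t})\|^2\mid\mathcal F_{k,t}\big]\le\sigma^2.$$

**Assumption 3.3.** *At every $x$, $\;N^{-1}\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\zeta^2$.*

**Assumption 3.4.** *The delays satisfy $0\le k-s_k\le\tau$.*

Put $V=\sigma^2+\zeta^2$, $\bar\eta=\max_{k<K}\eta_k$, and

$$\theta_k=\frac{8W^2}{3\mu}\epsilon_k^2+3LW^2\big(1+LW\tau^2\bar\eta\big)\eta_k.$$

**Theorem 3.1.** *Let the iteration (1) satisfy Assumptions 3.1–3.4.*

*(i) If, for all $k<K$,*

$$L\eta_k\le\tfrac14,\qquad \epsilon_k\le\tfrac12,\qquad \theta_k\le\tfrac34\mu, \tag{3}$$

*then*

$$\sum_k\eta_k\,\mathbb E\Big[\|\nabla f(x_k)\|^2+\|\nabla f(x_{s_k})\|^2\Big]\le\frac{8(f(x_0)-f_*)}{\mu}+\frac{4V}{\mu}\sum_k\eta_k\theta_k. \tag{4}$$

*(ii) Suppose $\Gamma_k\le\Gamma_{\rm anc}\eta_k$ for a fixed $\Gamma_{\rm anc}>0$. There are $a,B_h,B_\tau,\eta_*>0$, determined by $L,\mu,W,\tau,\Gamma_{\rm anc}$, such that $\sup_k\eta_k\le\eta_*$ implies (3) and, for every $K\ge1$,*

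$$\sum_k\eta_k\,\mathbb E\|\nabla f(x_{s_k})\|^2\le\frac{2(f(x_0)-f_*)}{a}+\frac{2(B_h+B_\tau)}{a}(\sigma^2+\zeta^2)\sum_k\eta_k^2. \tag{5}$$

Applied to HERA, part (ii) is [H, Theorem 4.1]. Appendices A.1 and A.2 contain the complete proof. Appendix B checks that (3) and (5) also hold with the particular constants computed in [H].

**Corollary 3.1.** *In the setting of Theorem 3.1(ii), let $\eta_k=\gamma_0K^{-1/2}\le\eta_*$ with $\gamma_0>0$. Then*

$$\frac1K\sum_k\mathbb E\|\nabla f(x_k)\|^2\le\frac{8(f(x_0)-f_*)+12LW^2V\gamma_0^2}{\mu\gamma_0\sqrt K}+\left[\frac{32W^2(L+\Gamma_{\rm anc})^2}{3\mu^2}+\frac{12L^2W^3\tau^2}{\mu}\right]\frac{V\gamma_0^2}{K}.$$

This contains [H, Corollary 4.1], where the coefficient of $K^{-1/2}$ grows linearly with $\tau$. The form $O(K^{-1/2}+\tau^2K^{-1})$ agrees with the FedBuff rate of Toghani & Uribe (2022).

**Nonuniform arrivals.** Now let $p_{k,i}=\Pr(i_k=i\mid\mathcal I_k)$ be arbitrary. Following [H], fix a deterministic $\Lambda$ with $p_{k,i}\le\Lambda/N$ almost surely, and put

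$$V_\Lambda=\sigma^2+\Lambda\zeta^2,\qquad \chi_k^2=N\sum_i\Big(p_{k,i}-\frac1N\Big)^2,\qquad \bar\chi_K^2=\frac1K\sum_k\mathbb E\chi_k^2.$$

**Theorem 3.2.** *Let (1) satisfy Assumptions 3.1–3.4, except that $i_k$ need not be uniform. Take $\eta_k\equiv\eta>0$ and $\Gamma_k\le\Gamma$, and set*

$$\epsilon=L\eta+\Gamma,\qquad \theta'=\frac{8W^2}{3\mu}\epsilon^2+3LW^2(1+2LW\tau^2\eta)\eta.$$

*If $L\eta\le1/4$, $\epsilon\le1/2$, and $\theta'\le\mu$, then*

$$\frac1K\sum_k\mathbb E\|\nabla f(x_k)\|^2\le\frac{6(f(x_0)-f_*)}{\mu K\eta}+\frac{3\theta'}{\mu}V_\Lambda+\frac{6W}{\mu}\zeta^2\bar\chi_K^2.$$

These conditions hold throughout the parameter range of [H, Theorem 4.2] (Appendix B). Since $\theta'=O(\eta+\Gamma^2)$, the term $(\eta+\Gamma)V_\Lambda$ there improves to $(\eta+\Gamma^2)V_\Lambda$.

### 3.2 COMPARISON OF THE PROOFS

Table 1 shows which steps are replaced. The saving comes from delaying expectations. The local iterates depend on the sampled client, so [H] first conditions on that client and then carries the resulting estimates through each later operation. A pathwise bound holds regardless of this dependence, and it accommodates the noise-dependent correction in the same line.

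Table 1: The original argument and the present one.

| Task | Proof in [H] | Present proof |
|---|---|---|
| Client drift | Coupled moment bounds for iterates and gradients, maximized over local time (Lemma A.1) | The scalar inequality $\ell\le m_k+L\eta_k\ell$ |
| Sampling and preconditioning | Two further pairs of moment bounds (Lemmas A.2, A.3) | The moments of one unbiased gradient |
| History correction | A step cap and a fourth pair of bounds (Lemma A.4, Proposition A.1) | The summand $\Gamma_k$ in $\epsilon_k$ |
| Delay | Cross-term estimates and a window count (Lemmas A.5, A.6) | Polarization and the same count |
| Current iterates | A separate transfer (Appendix A.3) | Already contained in (4) |

## 4 CONCLUSION

HERA's committed step is a preconditioned, delayed stochastic gradient step, up to a pathwise error proportional to $L\eta_k+\Gamma_k$. Once this is observed, the usual descent argument proves its main convergence theorem. The same argument gives the current-iterate and nonuniform-arrival bounds, and it applies to any server correction that respects the anchor in (1).

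## AI USE STATEMENT

An AI system produced the proofs and text of this paper. The proofs have not been checked in a proof assistant.

## A GLOBAL CONVERGENCE PROOFS

Apart from elementary inequalities, we use only the smoothness bound (Nesterov, 2004, Lemma 1.2.3): if $\nabla f$ is $L$-Lipschitz, then $f(x+u)\le f(x)+\langle\nabla f(x),u\rangle+\frac L2\|u\|^2$.

### A.1 THE PATHWISE ESTIMATE

**Lemma A.1.** *Under Assumption 3.1, if $L\eta_k\le1/4$ and $\epsilon_k\le1/2$, then on every sample path*

$$\|u_k-\widehat u_k\|\le\tfrac43W\epsilon_km_k,\qquad \|u_k\|^2\le3W^2m_k^2.$$

*Proof.* Let $\ell=\sum_t\gamma_{k,t}\|g_{k,t}\|$ be the length of the local path. Every $z_{k,t}$ lies within $\ell$ of $x_{s_k}$, so $\|g_{k,t}-h_{k,t}\|\le L\ell$. Hence $\ell\le m_k+L\eta_k\ell$, which gives $\ell\le\frac43m_k$. By (1),

$$\|u_k-\widehat u_k\|\le\|r_k-\widehat u_k\|+\Gamma_k\|r_k\|\le WL\eta_k\ell+\Gamma_kW\ell\le\tfrac43W\epsilon_km_k.$$

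Adding $\|\widehat u_k\|\le Wm_k$ gives $\|u_k\|\le\frac53Wm_k\le\sqrt3\,Wm_k$. □

### A.2 PROOF OF THEOREM 3.1

*Proof.* Write $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal I_k]$, $F_k=\nabla f(x_k)$, $G_k=\nabla f(x_{s_k})$, and $M_k=\|G_k\|^2+V$.

**Moments.** Given $\mathcal F_{k,t}$, the vector $h_{k,t}$ has mean $\nabla f_{i_k}(x_{s_k})$ and variance at most $\sigma^2$. Averaging over the uniform client and using Assumption 3.3 gives $\mathbb E_kh_{k,t}=G_k$ and $\mathbb E_k\|h_{k,t}\|^2\le M_k$. By Cauchy–Schwarz, $m_k^2\le\eta_k\sum_t\gamma_{k,t}\|h_{k,t}\|^2$. Therefore

$$\mathbb E_k\widehat u_k=-\eta_kA_kG_k,\qquad \mathbb E_km_k^2\le\eta_k^2M_k. \tag{6}$$

Gradients grow at most linearly, so (6) and Lemma A.1 show inductively that each $x_k$ is square integrable. All expectations below are thus finite.

**Descent.** Smoothness and Lemma A.1 give

$$2\big(f(x_{k+1})-f(x_k)\big)\le2\langle F_k,\widehat u_k\rangle+\tfrac83W\epsilon_k\|F_k\|m_k+3LW^2m_k^2.$$

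By (6), the conditional mean of the right side is at most

$$\eta_k\Big(-2\langle F_k,A_kG_k\rangle+\tfrac83W\epsilon_k\|F_k\|\sqrt{M_k}+3LW^2\eta_kM_k\Big).$$

Polarization and Young's inequality bound the first two terms:

$$\begin{aligned}-2\langle F_k,A_kG_k\rangle&=\|F_k-G_k\|_{A_k}^2-\|F_k\|_{A_k}^2-\|G_k\|_{A_k}^2\le W\|F_k-G_k\|^2-\mu\|F_k\|^2-\mu\|G_k\|^2,\\ \tfrac83W\epsilon_k\|F_k\|\sqrt{M_k}&\le\frac{2\mu}{3}\|F_k\|^2+\frac{8W^2\epsilon_k^2}{3\mu}M_k.\end{aligned}$$

Taking expectations, telescoping, and using $f\ge f_*$, we obtain

$$\begin{aligned}\sum_k\eta_k\,\mathbb E\Big[\frac\mu3\|F_k\|^2+\mu\|G_k\|^2\Big]\le{}&2(f(x_0)-f_*)+\sum_k\eta_k\Big(\frac{8W^2\epsilon_k^2}{3\mu}+3LW^2\eta_k\Big)\mathbb EM_k\\&+W\sum_k\eta_k\,\mathbb E\|F_k-G_k\|^2.\end{aligned} \tag{7}$$

**Delay.** On every path, $\|x_k-x_{s_k}\|^2\le\tau\sum_{j=s_k}^{k-1}\|u_j\|^2$, and each $j$ belongs to at most $\tau$ of these windows. With Lemma A.1 and (6), this yields

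$$\sum_k\eta_k\,\mathbb E\|\nabla f(x_k)-\nabla f(x_{s_k})\|^2\le L^2\tau^2\bar\eta\sum_k\mathbb E\|u_k\|^2\le3L^2W^2\tau^2\bar\eta\sum_k\eta_k^2\,\mathbb EM_k. \tag{8}$$

The right side of (7) is therefore at most $2(f(x_0)-f_*)+\sum_k\eta_k\theta_k(\mathbb E\|G_k\|^2+V)$. Move the gradient terms to the left. Since $\theta_k\le3\mu/4$, both gradients keep a coefficient of at least $\mu/4$, which proves (i).

For (ii), we have $\epsilon_k\le(L+\Gamma_{\rm anc})\eta_k$. When $\bar\eta\le1$, it follows that $\theta_k\le C\eta_k$ for some $C=C(L,\mu,W,\tau,\Gamma_{\rm anc})>0$. Choose

$$a=\frac\mu4,\qquad B_h=B_\tau=\frac C4,\qquad \eta_*=\min\Big\{1,\frac1{4(L+\Gamma_{\rm anc})},\frac{3\mu}{4C}\Big\}.$$

Then (3) holds, and (4) implies (5). □

### A.3 PROOF OF COROLLARY 3.1

*Proof.* In (4), substitute $\eta_k=\bar\eta=\gamma_0K^{-1/2}$, use $\epsilon_k\le(L+\Gamma_{\rm anc})\eta_k$, and divide by $\gamma_0\sqrt K$. □

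### A.4 NONUNIFORM ARRIVALS

*Proof of Theorem 3.2.* We may take $\Gamma_k=\Gamma$ in (1). Redefine

$$G_k=\sum_ip_{k,i}\nabla f_i(x_{s_k}),\qquad M_k=\|G_k\|^2+V_\Lambda,$$

and let $\delta_i=\nabla f_i(x_{s_k})-\nabla f(x_{s_k})$. Given $\mathcal I_k$, the vector $\nabla f_{i_k}(x_{s_k})$ has mean $G_k$ and variance at most $\sum_ip_{k,i}\|\delta_i\|^2\le\Lambda\zeta^2$. Thus (6) still holds. So do (7) and (8), which used the sampling law only through (6).

Since $\sum_i\delta_i=0$, Cauchy–Schwarz gives

$$\|G_k-\nabla f(x_{s_k})\|^2=\Big\|\sum_i\Big(p_{k,i}-\frac1N\Big)\delta_i\Big\|^2\le\chi_k^2\zeta^2.$$

Hence $\|F_k-G_k\|^2\le2\|\nabla f(x_k)-\nabla f(x_{s_k})\|^2+2\chi_k^2\zeta^2$. Inserting this and (8) into (7) gives

$$\eta\sum_k\mathbb E\Big[\frac\mu3\|F_k\|^2+(\mu-\theta')\|G_k\|^2\Big]\le2(f(x_0)-f_*)+K\eta\big(\theta'V_\Lambda+2W\zeta^2\bar\chi_K^2\big).$$

Discard the nonnegative term in $G_k$ and divide by $\mu K\eta/3$. □

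## B RECOVERING THE ORIGINAL CONSTANTS

The global theorems of [H] assert that suitable constants exist, and its appendix supplies values. We verify that our bounds cover those values. Nothing in Appendix A depends on this comparison. Throughout, we use $\mu\le W$ and set

$$C_\tau=3LW^2\max\{1,\Gamma_{\rm step}\}^2\big(\tau+\tfrac12\big),\qquad\text{so that}\qquad 3LW^2(1+2\tau)\le2C_\tau.$$

**Uniform arrivals.** In our notation, the constants of [H, Appendix A.1] are

$$a=\frac\mu4,\qquad B_h=\frac{\sqrt3}2LW,\qquad B_\tau=\frac{\sqrt3}2W\Gamma_{\rm anc}+C_\tau,$$

$$\eta_*=\min\Big\{\frac1{4L},\ \frac{\mu}{2\sqrt3LW},\ \frac{\mu}{4\sqrt3W\Gamma_{\rm anc}},\ \frac{\mu}{8C_\tau}\Big\}.$$

Suppose $\bar\eta\le\eta_*$ and $\Gamma_k\le\Gamma_{\rm anc}\eta_k$. The first entry of the minimum gives $L\eta_k\le1/4$. The next two give $W\epsilon_k\le\sqrt3\mu/4$, so $\epsilon_k<1/2$. The last gives $LW\tau\bar\eta\le1$ and $2C_\tau\eta_k\le\mu/4$. Consequently,

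$$\theta_k\le\frac2{\sqrt3}W\epsilon_k+2C_\tau\eta_k\le\min\Big\{\frac\mu2+\frac\mu4,\ 2(B_h+B_\tau)\eta_k\Big\}.$$

Thus (3) holds, and (4) implies (5) with exactly these constants.

**Nonuniform arrivals.** With the constants of [H, Lemma A.8], the stepsize and margin conditions of [H, Theorem 4.2] imply

$$L\eta\le\tfrac14,\qquad \sqrt6\,WL\eta\le\tfrac18\mu,\qquad \sqrt6\,W\Gamma+2C_\tau\eta<\tfrac34\mu.$$

Adding the last two gives $\sqrt6\,W\epsilon+2C_\tau\eta<\mu$. In particular, $W\epsilon<\mu/\sqrt6$, $\epsilon<1/2$, and $LW\tau\eta\le1$. It follows that

$$\theta'\le\frac{8}{3\sqrt6}W\epsilon+2C_\tau\eta\le\sqrt6\,W\epsilon+2C_\tau\eta<\mu.$$

Theorem 3.2 therefore applies. The last display also gives $\theta'=O(\eta+\Gamma)$, which recovers the bound of [H] with a constant independent of its descent margin.

## C LIMITATIONS

As in [H], we assume bounded delays, deterministic schedules, and gradient noise that remains centered once the arriving client is known. The path-length bound ignores cancellation among local noise terms, so neither our bound nor the original one shows a variance reduction from additional local steps. The correction is treated as a worst-case perturbation, and the results do not show that it accelerates training. The local-improvement results and experiments of [H] are outside the scope of this paper.
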